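\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sa}{_{s,a}}

\title{Optimal Coordinatewise Ambiguity Sets for Robust MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust Markov decision process turns a confidence region for the transition probabilities into a guarantee on the return. The shape of the region determines how good this guarantee is. Existing methods shape weighted $L_1$ and $L_\infty$ balls by optimizing a dual-norm bound, with a normalization of the weights standing in for the confidence constraint. We replace the bound by an identity and solve the shape problem under the actual constraint. For every posterior, a \emph{one-sided} weighted $L_1$ ball is optimal among convex coordinatewise sets, a class that contains all weighted $L_p$ balls, interval sets, and $\phi$-divergence balls. This optimum can be computed from posterior samples in polynomial time, whereas finding the best ordinary weighted $L_1$ or $L_\infty$ ball is NP-hard. For Dirichlet posteriors and for frequentist data, we then construct rectangular sets whose guaranteed return matches, up to an explicit additive term, that of every coordinatewise set, including nonconvex and nonrectangular ones. The frequentist construction learns its weights without sample splitting and competes with an oracle that knows the true model.
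\end{abstract}

\section{Introduction}

The transition probabilities of a Markov decision process (MDP) are usually estimated from data, and a policy that is optimal for the estimate may perform poorly in the true system. Robust MDPs (RMDPs) protect against this error by optimizing for the worst model in an \emph{ambiguity set} \cite{iyengar,nilim,wiesemann}. Whenever the set contains the true model, the robust return is a lower bound on the true return of the robust policy.

Sets with the same confidence can give very different lower bounds. For a value function $z$ and a nominal distribution $\bar p$, Russel, Behzadian, and Petrik \cite[Theorem~3.1]{russel} showed that
\begin{equation}\label{eq:old}
\min_{p\in\Delta^S}\{p\tr z:\|p-\bar p\|\le\psi\}\;\ge\;\bar p\tr z-\psi\min_\lambda\|z-\lambda\one\|_\star .
\end{equation}
They chose the weights $w$ of an $L_1$ or $L_\infty$ norm to maximize this bound, holding $\lambda$ and $\psi$ fixed and requiring $\|w\|_2=1$. Behzadian et al.\ \cite{behzadian} extended the method to the percentile criterion and added a conic formulation. They point out that the normalization is only a proxy, and that they know no tractable way to optimize the weights under the confidence constraint itself. The frequentist inequalities in both papers also treat the weights as fixed, although good weights depend on the data.

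Our main contribution is an exact version of \eqref{eq:old} and, from it, an exact solution of the shape problem (Theorem~\ref{thm:main}). We optimize over all convex sets that are closed under moving individual probabilities toward their nominal values. Weighted norm balls belong to this class, as do the intervals and Kullback--Leibler (KL) balls used in current verification methods \cite{kueffner}. The optimum is a weighted $L_1$ ball that charges each coordinate only for errors in the harmful direction. Restricting the search to ordinary weighted norms can increase the loss by an unbounded factor, and it makes the problem NP-hard (Theorem~\ref{thm:hard}).

Our second contribution treats the whole MDP under one joint confidence constraint. With $n$ samples per state and action and a fixed discount factor, the loss of the best coordinatewise set can be of order $\sqrt{S/n}$. We attain this best loss to within $\tilde O(1/\sqrt n)$ for Dirichlet posteriors (Theorem~\ref{thm:bayes}), and to within $\tilde O(1/\sqrt n+S/n)$ in the frequentist setting (Theorem~\ref{thm:freq}). In the large-state limit of the example in Section~\ref{sec:eval}, the best weighted norm needs four times as many samples as our set, and a KL ball needs $2\pi$ times as many.

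Two earlier ideas inform the construction. Separate weights for upward and downward deviations were used in robust optimization by Chen, Sim, and Sun \cite{chen}. Enlarging a set without changing its worst-case value underlies \cite{petrik,schuurmans}. When no restriction is placed on the shape, this enlargement leads to a half-space and to the value-at-risk (VaR) operator of Lobo et al.\ \cite{lobo}; see also \cite{gupta}. For a known $z$, no set improves on VaR. Theorem~\ref{thm:main} recovers VaR for one particular nominal point and gives the coordinatewise optimum for every other, including the posterior mean used in \cite{russel,behzadian}. Our optimality claims concern coordinatewise sets. They are not comparisons with Wasserstein balls or with direct penalties on the value function \cite{li}.

\section{Framework}

The MDP has states $\{1,\dots,S\}$, actions $\{1,\dots,A\}$, known rewards $r\sa\in[0,1]$, an initial distribution $p_0$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A kernel $P$ consists of vectors $p\sa$ in the simplex $\Delta^S$, and $\rho(\pi,P)$ is the discounted return of policy $\pi$. We write $P^\star$ for the true kernel and $\bar P$ for the nominal one. In the Bayesian setting, $\Prob$ is the posterior distribution of $P^\star$. In the frequentist setting, it is the distribution of the data.

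The guaranteed return of a set $\cP$ of kernels is
\[
\hat\rho(\cP)=\sup_\pi\inf_{P\in\cP}\rho(\pi,P).
\]
The set is \emph{rectangular} if it is a product of sets $\cP\sa\subseteq\Delta^S$. In that case $\hat\rho(\cP)=p_0\tr\hat v$, where $\hat v$ is the unique solution of the robust Bellman equation \cite{iyengar,nilim}
\[
\hat v(s)=\max_a\;\bigl\{r\sa+\gamma\,q_{\cP\sa}(\hat v)\bigr\},
\qquad q_{\cP\sa}(z)=\inf_{p\in\cP\sa}p\tr z .
\]
We call $\bar p\sa\tr z-q_{\cP\sa}(z)$ the \emph{loss} of $\cP\sa$ at $z$.

\paragraph{Coordinatewise Sets.}
A nonempty set $K\subseteq\R^d$ is \emph{solid} if, whenever it contains $x$, it contains every $x'$ with $x_i'$ between $0$ and $x_i$ for all $i$. An ambiguity set is \emph{coordinatewise} if it has the form
\[
\{p\in\Delta^S:p-\bar p\in K\}\qquad\text{or}\qquad\{\text{kernels }P:P-\bar P\in K\}
\]
for a solid $K$. We call it \emph{convex coordinatewise} if $K$ can be taken convex. We call it \emph{symmetric} if $K$ can be taken invariant under changing the sign of any coordinate. A norm with this invariance is called \emph{absolute}.

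Balls in absolute norms, which include all weighted $L_p$ norms, are convex coordinatewise. So are products of intervals containing the nominal values \cite{givan}. So are $\phi$-divergence balls: after adding a linear term to $\phi$, each summand of the divergence is convex and minimized at $p_i=\bar p_i$. The class is closed under intersection, and it includes nonrectangular sets such as joint likelihood regions around the empirical kernel.

\paragraph{Research Objective.}
For a single state and action, we seek the solution of the design problem of \cite[Eq.~(3)]{russel},
\begin{equation}\label{eq:design}
\max_{\cP}\;q_{\cP}(z)\qquad\text{subject to}\qquad\Prob[p^\star\in\cP]\ge1-\delta ,
\end{equation}
over all convex coordinatewise sets. For the whole MDP, we seek to maximize $\hat\rho(\cP)$ subject to $\Prob[P^\star\in\cP]\ge1-\delta$ over all coordinatewise sets. Throughout, $0<\delta<1/2$ and sets are measurable. Proofs are in the appendix.

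\section{One-Sided Ambiguity Sets}\label{sec:shape}

This section solves \eqref{eq:design} for an arbitrary posterior and an arbitrary nominal point $\bar p\in\Delta^S$. The subscripts $s,a$ are omitted until they are needed.

Let $x=p-\bar p$. Since $\one\tr x=0$, the decrease in value caused by $x$ is $\sum_i(\lambda-z_i)x_i$ for any threshold $\lambda$. For an absolute norm, \eqref{eq:old} in effect replaces each term of this sum by its absolute value. We keep only the positive terms:
\[
F_{z,\lambda}(x)=\sum_i\bigl((\lambda-z_i)x_i\bigr)_+
=\sum_{i:\,z_i<\lambda}|z_i-\lambda|\,(x_i)_+ +\sum_{i:\,z_i>\lambda}|z_i-\lambda|\,(-x_i)_+ .
\]
This function charges for extra mass on states below the threshold and for missing mass on states above it. Its sublevel sets
\[
\cQ(z,\lambda,\psi)=\{p\in\Delta^S:F_{z,\lambda}(p-\bar p)\le\psi\},\qquad\psi\ge0,
\]
are the \emph{one-sided weighted $L_1$ balls}. They are convex coordinatewise, and a robust Bellman update over one of them is a linear program of size $O(S)$. The loss of $\cQ(z,\lambda,\psi)$ at $z$ is at most $\psi$, because
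\begin{equation}\label{eq:easy}
(\bar p-p)\tr z\le F_{z,\lambda}(p-\bar p)\qquad\text{for all }p\in\Delta^S .
\end{equation}
The next theorem shows that nothing is lost in this inequality when $\lambda$ is chosen well. Let $\Lambda=[\min_i z_i,\max_i z_i]$.

\begin{theorem}[Exact value and optimal shape]\label{thm:main}
Let $z\in\R^S$ and $\bar p\in\Delta^S$.
\begin{enumerate}
\item[(a)] Every convex coordinatewise set $\cP$ satisfies
\[
q_{\cP}(z)=\bar p\tr z-\min_{\lambda\in\Lambda}\;\sup_{p\in\cP}F_{z,\lambda}(p-\bar p).
\]
In particular, $\cP$ is contained in a one-sided weighted $L_1$ ball with the same value at $z$.
\item[(b)] Let $p^\star$ have any distribution on $\Delta^S$, and define
\[
\psi(\lambda)=\min\bigl\{t:\Prob[F_{z,\lambda}(p^\star-\bar p)\le t]\ge1-\delta\bigr\}.
\]
The maximum in \eqref{eq:design} over convex coordinatewise sets equals
\[
q^\star(z)=\bar p\tr z-\min_{\lambda\in\Lambda}\psi(\lambda).
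\]
It is attained by $\cQ(z,\lambda^\star,\psi(\lambda^\star))$ for any minimizer $\lambda^\star$.
\end{enumerate}
\end{theorem}

For an absolute norm, $F_{z,\lambda}(x)\le\|x\|\,\|z-\lambda\one\|_\star$. Part (a) therefore implies \eqref{eq:old} for all such norms. It remains an equality when the constraints $p\ge0$ are active.

To relate part (b) to VaR, take $\bar p=e_j$ with $z_j=\max_i z_i$. Then $F_{z,z_j}(p-\bar p)=z_j-p\tr z$, so the ball is a half-space and $q^\star(z)$ is the VaR of $z\tr p^\star$. For other nominal points, the ball protects a family of value functions. Indeed, $F_{z,\lambda}(p-\bar p)$ is the maximum of $(\bar p-p)\tr y$ over all $y$ with $y_i$ between $\lambda$ and $z_i$. Thus $\cQ(z,\lambda,\psi)$ is the largest set of any shape whose loss is at most $\psi$ at every such $y$.

A similar enlargement settles the choice between $L_1$ and $L_\infty$ raised in \cite{russel}. Once the weights are optimized over $w\ge0$, the $L_1$ norm is never worse, whatever the value function.

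\begin{proposition}[$L_1$ dominates absolute norms]\label{prop:l1}
Let $\cP$ be a ball of positive radius in an absolute norm. For every $z$ there are $w\ge0$ and $\psi>0$ such that $\{p\in\Delta^S:\sum_i w_i|p_i-\bar p_i|\le\psi\}$ contains $\cP$ and has the same value at $z$.
\end{proposition}

\subsection{Optimizing the Weights}

Suppose that the posterior is represented by $J$ equally likely samples, as in \cite{russel,behzadian,lobo}. For each sample, $F_{z,\lambda}$ is linear in $\lambda$ between consecutive values of $z$. On each such interval, $\psi(\lambda)$ is an order statistic of $J$ linear functions, so its minimum is attained at an endpoint or at a crossing of two lines. After sorting $z$ and computing prefix sums, each of these $O(SJ^2)$ candidates can be evaluated in time $O(J)$. Problem \eqref{eq:design} is therefore solved exactly for this posterior in $O(S\log S+SJ^3)$ arithmetic operations.

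The smaller families considered in earlier work admit no such algorithm unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Ordinary weights are hard to optimize]\label{thm:hard}
Given $\delta$ and a posterior that is uniform on a finite list of rational points, computing the optimal value of \eqref{eq:design} over weighted $L_1$ balls is NP-hard. The same holds for weighted $L_\infty$ balls and for balls in all absolute norms. This is true even when $z\in\{0,1\}^S$ and $\bar p$ is the posterior mean. Moreover, the ratio between the smallest loss in these families and the loss in Theorem~\ref{thm:main}(b) is unbounded.
\end{theorem}

The right $z$ for \eqref{eq:design} is the robust value function, which depends in turn on the sets. Exact optimization allows this dependence to be resolved by value iteration, as it is for the VaR operator in \cite{lobo}. Fix a level $\delta\sa$ for each pair, and let $q^\star\sa$ be the corresponding optimum in Theorem~\ref{thm:main}(b).

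\begin{theorem}[Jointly optimal sets and values]\label{thm:fixed}
The operator $(T^\star v)(s)=\max_a\{r\sa+\gamma q^\star\sa(v)\}$ is a monotone $\gamma$-contraction in the maximum norm. Let $v^\star$ be its fixed point. The RMDP built from the optimal sets for $z=v^\star$ has value function $v^\star$. Every rectangular RMDP with convex coordinatewise sets satisfying $\Prob[p^\star\sa\in\cP\sa]\ge1-\delta\sa$ has value at most $v^\star$ in every state.
\end{theorem}

\section{Size of One-Sided Ambiguity Sets}\label{sec:size}

We now give explicit thresholds and budgets under a joint confidence constraint. The competing sets need no longer be convex or rectangular.

The construction rests on the concentration of $F_{z,\lambda}(p^\star-\bar p)$. When $p^\star-\bar p$ has mean zero, this quantity has mean $\sum_i m_i|z_i-\lambda|$, where $m_i=\E(p_i^\star-\bar p_i)_+$. Its fluctuations are of order $1/\sqrt n$ regardless of $S$. For half-widths $0\le m\sa\le\bar p\sa$, define
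\[
M\sa(z)=\min_j\sum_i m_{s,a,i}\,|z_i-z_j| .
\]
By Lemma~\ref{lem:box}, this is the loss of the interval set $\{p\in\Delta^S:|p_i-\bar p_{s,a,i}|\le m_{s,a,i}\text{ for all }i\}$. The RMDP with these intervals has a value function $v\in[0,H]^S$ satisfying
\begin{equation}\label{eq:interval}
v(s)=\max_a\;\bigl\{r\sa+\gamma\bigl(\bar p\sa\tr v-M\sa(v)\bigr)\bigr\}.
\end{equation}
The half-widths are only about $0.4$ standard deviations, far too small for a confidence region. Algorithm~\ref{alg} converts them into a confidence region with almost the same value.

\begin{algorithm}[h]
\KwIn{Nominal kernel $\bar P$, half-widths $0\le m\sa\le\bar p\sa$, margin $\varepsilon$}
\KwOut{Rectangular ambiguity set $\cQ$}
Solve \eqref{eq:interval} for $v$\;
For each $s,a$, choose $\lambda\sa\in\{v_1,\dots,v_S\}$ minimizing $\sum_i m_{s,a,i}|v_i-\lambda|$ (a weighted median)\;
$\cQ\sa\gets\{p\in\Delta^S:F_{v,\lambda\sa}(p-\bar p\sa)\le M\sa(v)+\varepsilon\}$\;
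\Return{$\cQ=\prod\sa\cQ\sa$}
\caption{One-Sided Weighted Confidence Region}\label{alg}
\end{algorithm}

\paragraph{Bayesian Credible Regions.}
Suppose that $p^\star\sa$ has a Dirichlet posterior whose parameters sum to $n\sa\ge n>0$, and let $\bar p\sa$ be its mean. Zero parameters represent impossible transitions, and different pairs may be dependent. Set
\[
m_{s,a,i}=\E\bigl(p^\star_{s,a,i}-\bar p_{s,a,i}\bigr)_+ ,
\qquad
m'_{s,a,i}=\E\min\bigl\{|p^\star_{s,a,i}-\bar p_{s,a,i}|,\;\bar p_{s,a,i}\bigr\}.
\]
Both are at most $\bar p_{s,a,i}$, the first because the positive and negative parts have equal means. For a $\mathrm{Beta}(\alpha,\beta)$ marginal, $m_{s,a,i}=\alpha^\alpha\beta^\beta/\bigl(\mathrm B(\alpha,\beta)(\alpha+\beta)^{\alpha+\beta+1}\bigr)$ \cite{diaconis}. By Stirling's formula, this is asymptotic to $\sqrt{\bar p_{s,a,i}(1-\bar p_{s,a,i})/(2\pi n\sa)}$ as $\alpha,\beta\to\infty$.

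\begin{theorem}[Bayesian optimality]\label{thm:bayes}
Run Algorithm~\ref{alg} with half-widths $m$ and $\varepsilon=H\sqrt{\log(S^2A/\delta)/(2n)}$.
\begin{enumerate}
\item[(a)] $\Prob[P^\star\in\cQ]\ge1-\delta$ and $\hat\rho(\cQ)\ge p_0\tr v-\gamma H\varepsilon$.
\item[(b)] Every coordinatewise set $\cP$ with $\Prob[P^\star\in\cP]\ge1-\delta$ satisfies
\[
\hat\rho(\cP)\;\le\;p_0\tr v+\gamma H\varepsilon\;\le\;\hat\rho(\cQ)+\gamma H^2\sqrt{\frac{2\log(S^2A/\delta)}{n}} .
\]
\item[(c)] If $\cP$ is also symmetric, then $\hat\rho(\cP)\le p_0\tr v'+2\gamma H\varepsilon$, where $v'$ solves \eqref{eq:interval} with half-widths $m'$. These satisfy $m'_{s,a,i}\ge2m_{s,a,i}-1/(4n)$.
\end{enumerate}
\end{theorem}

A single interval RMDP thus identifies the best coordinatewise guarantee, with an error that depends only logarithmically on $S$ and $A$. Giving up rectangularity gains no more than this error. Part (c) shows that symmetry roughly doubles the effective half-widths when the counts are large, however the weights are chosen.

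\subsection{Frequentist Confidence Regions}

Now suppose that each pair has a fixed number $n\sa\ge n\ge1$ of samples from $p^\star\sa$, where $n$ is an integer and all samples are independent. Let $N_{s,a,i}$ be the transition counts and $\bar p_{s,a,i}=N_{s,a,i}/n\sa$. The mean deviations are unknown, so we estimate them by
\begin{equation}\label{eq:g}
m_{s,a,i}=\frac{g(N_{s,a,i})}{n\sa},
\qquad g(0)=0,\qquad g(k)=1+\frac{\sqrt k-1}{\sqrt{2\pi}}\quad(k\ge1).
\end{equation}
The increments of $g$ lie in $[0,1]$, so $0\le m\sa\le\bar p\sa$. This estimator has the correct leading constant and is never biased downward (Lemma~\ref{lem:binomial}).

\begin{theorem}[Frequentist oracle inequality]\label{thm:freq}
Let $L=\log\bigl(2(n+1)S^2A/\delta\bigr)$. Run Algorithm~\ref{alg} with the half-widths \eqref{eq:g} and $\varepsilon=H\bigl(\sqrt{2L/n}+3/n\bigr)$. For every $P^\star$, with probability at least $1-\delta$, we have $P^\star\in\cQ$ and
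\[
\hat\rho(\cQ)\;\ge\;\sup_{\substack{\cP\text{ coordinatewise}\\P^\star\in\cP}}\hat\rho(\cP)
\;-\;\gamma H^2\left(4\sqrt{\frac Ln}+\frac{2S+6}{n}\right).
\]
\end{theorem}

The nominal point, weights, and budgets are all computed from the same samples. The supremum includes sets chosen after seeing both the data and $P^\star$. Consequently, no improved concentration inequality for weighted norms, intervals, or divergences can raise the guarantee by more than the displayed term while keeping $P^\star$ in the set.

\section{Analytical Evaluation}\label{sec:eval}

We compare the families on an example whose losses can be calculated. We report no numerical experiments.

\paragraph{Single Bellman Update.}
Let $S$ be even, let half of the entries of $z$ be $0$ and half be $1$, and let all Dirichlet parameters equal $n/S$. Table~\ref{tab} gives the smallest loss in each family centered at the posterior mean, multiplied by $\sqrt{n/S}$. Here $\delta$ is fixed, and we let $n\to\infty$ and then $S\to\infty$.

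\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Family & Scaled loss & Relative sample size for equal loss\\
\midrule
One-sided weighted $L_1$ & $1/\sqrt{8\pi}$ & $1$\\
Best weighted $L_1$, or best absolute norm & $1/\sqrt{2\pi}$ & $4$\\
KL or $\chi^2$ ball, exactly calibrated & $1/2$ & $2\pi$\\
Best weighted $L_\infty$, or best intervals & $\sim\sqrt{(\log S)/2}$ & $\sim4\pi\log S$\\
\bottomrule
\end{tabular}
\caption{Limiting losses for a single Bellman update.}\label{tab}
\end{table}

All coordinates have the same half-width $m\sim(2\pi nS)^{-1/2}$. The mean of $F_{z,\lambda}$ is $Sm/2$ for every $\lambda\in[0,1]$, so the first row follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:dirichlet}. For the second row, the proof of Theorem~\ref{thm:bayes}(c) gives a loss of at least $Sm'/2-O(\sqrt{\log S/n})$. The unweighted $L_1$ ball attains $Sm+O(n^{-1/2})$ by Lemma~\ref{lem:dirichlet}.

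For a $\chi^2$ ball of small radius $\psi$, the loss is $\sqrt\psi/2$, and $n\psi$ tends to the $(1-\delta)$-quantile of $\chi^2_{S-1}$. A second-order expansion gives the same limit for KL.

For intervals, the loss is the smaller of two sums: the upward widths on states with $z_i=0$, and the downward widths on states with $z_i=1$. The limiting Gaussian coordinates are negatively correlated. Slepian's inequality and log-concavity of the normal distribution function $\Phi$ bound the coverage by $\Phi(\bar t)^{S/2}$, where $\bar t$ is the average standardized width in either group. Hence $\bar t\ge(1-o(1))\sqrt{2\log S}$. A union bound shows that this width suffices.

\paragraph{Discounted MDP.}
Give every state one action, the reward $r_s=z_s$, and the posterior above. The solution of \eqref{eq:interval} is then the nominal value function minus $\gamma HSm/2$. For fixed $\gamma$, the error terms of Theorem~\ref{thm:bayes} vanish on the scale of the table. Algorithm~\ref{alg} therefore loses $(1+o(1))\gamma H\sqrt{S/(8\pi n)}$ relative to the nominal return. No coordinatewise credible region has a smaller leading constant, and every symmetric one loses asymptotically at least twice as much.

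\section{Conclusion}

The best convex coordinatewise ambiguity set is a one-sided $L_1$ ball whose weights are the distances of the values from a threshold. This structure gives an exact algorithm for sampled posteriors and explicit near-optimal sets for whole MDPs. The additive guarantees are most informative when transitions have many possible successors. It remains to find the best dependence of these guarantees on the horizon and to extend the frequentist result to adaptively collected data.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem{behzadian} B. Behzadian, R. H. Russel, M. Petrik, and C. P. Ho. Optimizing percentile criterion using robust MDPs. \emph{AISTATS}, 2021. arXiv:1910.10786.
\bibitem{chen} X. Chen, M. Sim, and P. Sun. A robust optimization perspective on stochastic programming. \emph{Operations Research} 55(6), 2007.
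\bibitem{diaconis} P. Diaconis and S. Zabell. Closed form summation for classical distributions: variations on a theme of de Moivre. \emph{Statistical Science} 6(3), 1991.
\bibitem{elder} S. Elder. Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065, 2016.
\bibitem{givan} R. Givan, S. Leach, and T. Dean. Bounded-parameter Markov decision processes. \emph{Artificial Intelligence} 122, 2000.
\bibitem{goldstein} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Annals of Probability} 38(4):1672--1689, 2010.
\bibitem{gupta} V. Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. \emph{Management Science} 65(9), 2019.
\bibitem{iyengar} G. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research} 30(2), 2005.
\bibitem{kueffner} K. Kueffner, T. Meggendorfer, M. Weininger, and P. Wienh\"oft. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797, 2026.
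\bibitem{li} G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics} 52(1), 2024.
\bibitem{lobo} E. Lobo, C. Cousins, Y. Zick, and M. Petrik. Percentile criterion optimization in offline reinforcement learning. \emph{NeurIPS}, 2023. arXiv:2404.05055.
\bibitem{nilim} A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research} 53(5), 2005.
\bibitem{petrik} M. Petrik and R. H. Russel. Beyond confidence regions: tight Bayesian ambiguity sets for robust MDPs. \emph{NeurIPS}, 2019.
\bibitem{russel} R. H. Russel, B. Behzadian, and M. Petrik. Optimizing norm-bounded weighted ambiguity sets for robust MDPs. arXiv:1912.02696, 2019.
\bibitem{schuurmans} M. Schuurmans and P. Patrinos. Distributionally robust optimization using cost-aware ambiguity sets. arXiv:2303.09408, 2023.
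\bibitem{wiesemann} W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research} 38(1), 2013.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:shape}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\ell$ be the loss of $\cP$ at $z$, and let $K$ be a convex solid set defining $\cP$. Intersecting $K$ with $\{x:0\le\bar p+x\le\one\}$ preserves convexity and solidity and does not change $\cP$. We may therefore assume that $K$ is bounded and that $\bar p+x\in\cP$ whenever $x\in K$ and $\one\tr x=0$.

Take $x\in K$. If $\one\tr x\ge0$, shrink its positive coordinates to obtain $x'\in K$ with $x'\le x$ and $\one\tr x'=0$. For $\lambda=\min_i z_i$, the vector $\lambda\one-z$ is nonpositive, so
\[
(\lambda\one-z)\tr x\le(\lambda\one-z)\tr x'=-z\tr x'\le\ell .
\]
If $\one\tr x<0$, shrink the negative coordinates instead. Then $x'\ge x$, and the same inequalities hold with $\lambda=\max_i z_i$.

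The function $(\lambda\one-z)\tr x$ is affine in each argument, $K$ is convex, and $\Lambda$ is a compact interval. Sion's minimax theorem gives
\[
\min_{\lambda\in\Lambda}\sup_{x\in K}(\lambda\one-z)\tr x
=\sup_{x\in K}\min_{\lambda\in\Lambda}(\lambda\one-z)\tr x\le\ell .
\]
Fix a $\lambda$ attaining the minimum on the left. For $p\in\cP$, set to zero the coordinates of $x=p-\bar p$ at which $(\lambda-z_i)x_i<0$. The resulting $x''$ lies in $K$ by solidity, and so $F_{z,\lambda}(x)=(\lambda\one-z)\tr x''\le\ell$.

Conversely, \eqref{eq:easy} gives $\ell\le\sup_{p\in\cP}F_{z,\lambda'}(p-\bar p)$ for every $\lambda'$. This proves the identity. We have also shown that $\cP\subseteq\cQ(z,\lambda,\ell)$. The latter set has loss at least $\ell$ by inclusion and at most $\ell$ by \eqref{eq:easy}.

(b) For $p\in\Delta^S$, the map $\lambda\mapsto F_{z,\lambda}(p-\bar p)$ is $2$-Lipschitz. Hence so is $\psi(\lambda)$, and its minimum over $\Lambda$ is attained. If $\cP$ is feasible and has loss $\ell$, then part (a) gives a $\lambda\in\Lambda$ with $\Prob[F_{z,\lambda}(p^\star-\bar p)\le\ell]\ge1-\delta$. Thus $\ell\ge\psi(\lambda)\ge\psi(\lambda^\star)$. The set $\cQ(z,\lambda^\star,\psi(\lambda^\star))$ is feasible by definition, and its loss is at most $\psi(\lambda^\star)$ by \eqref{eq:easy}.
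\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
Let $K\subseteq\R^S$ be the norm ball and $\ell$ the loss of $\cP$. The set $C=\{x:\bar p+x\in\Delta^S,\ -z\tr x>\ell\}$ is convex and disjoint from $K$. If $C$ is empty, take $w=\one$ and $\psi=2$.

Otherwise there are $y\ne0$ and $\psi$ with $y\tr x\le\psi$ on $K$ and $y\tr x\ge\psi$ on $C$. Since $0$ is interior to $K$, we have $\psi>0$. Put $w_i=|y_i|$. Sign invariance gives $\sum_i w_i|x_i|\le\psi$ on $K$. If $x\in C$, then $tx\in C$ for some $t\in(0,1)$, so $\sum_i w_i|x_i|\ge y\tr x\ge\psi/t>\psi$. The weighted $L_1$ ball therefore contains $K$ and misses $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the problem of deciding whether a graph $(V,E)$ has a clique of size $k\ge2$. Let $\nu=|V|$, $\kappa=\binom k2$, and $\eta=1/(4\nu)$. We may assume $|E|>\kappa$, since the other instances are easy.

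The states are $\{0\}\cup V$. Set $z_0=0$ and $\bar p_0=3/4$, and set $z_i=1$ and $\bar p_i=\eta$ for $i\in V$. With $J_0=16\nu|E|$, define
\[
x^{ij}=\tfrac14(e_i+e_j-2e_0)\quad(ij\in E),
\qquad x^\circ=-\frac1{J_0}\sum_{ij\in E}x^{ij}.
\]
Then $\|x^{ij}\|_1=1$ and $\|x^\circ\|_1=\eta/4$. The posterior is uniform on the points $\bar p+x^{ij}$ together with $J_0$ copies of $\bar p+x^\circ$. All these points lie in the simplex, and their mean is $\bar p$. Let $\delta=(|E|-\kappa)/(J_0+|E|)$. A set is feasible exactly when it contains $\bar p+x^\circ$ and at least $\kappa$ edge points. The decrease in value caused by a deviation $x$ is $-\sum_{i\in V}x_i$, and each term $-x_i$ is at most $\eta$.

Suppose that $U$ is a $k$-clique. Take $w_i=\eta/4$ on $U\cup\{0\}$, $w_i=1$ elsewhere, and $\psi=\eta/4$. This weighted $L_1$ ball is feasible and has loss at most $k\eta+\eta/4$. The weighted $L_\infty$ ball with half-widths $1$ on $U\cup\{0\}$ and $|x_i^\circ|+\eta/(4\nu)$ elsewhere is also feasible. Its loss is at most $k\eta+\eta/2$.

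Conversely, let $K$ be a feasible ball in any absolute norm, and let $U$ be the set of vertices covered by the edges with $x^{ij}\in K$. Symmetry and solidity give $(e_0-e_i)/4\in K$ for each $i\in U$. Since $0\in K$ and $|U|\le\nu$, convexity gives $\eta\sum_{i\in U}(e_0-e_i)\in K$. Adding this vector to $\bar p$ gives a point of the simplex, so the loss is at least $|U|\eta$. Any $\kappa$ edges cover at least $k$ vertices, and they cover at least $k+1$ if there is no $k$-clique.

In each of the three families, the optimal loss is therefore at most $(k+\frac12)\eta$ if a $k$-clique exists and at least $(k+1)\eta$ otherwise. This proves NP-hardness. Finally, $F_{z,0}(x^{ij})=0$ and $F_{z,0}(x^\circ)=\eta/8$. The one-sided optimum has loss at most $\eta/8$, while every feasible absolute norm ball has loss at least $k\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Theorem~\ref{thm:main}(b), $q^\star\sa(v)$ is the maximum of $q_{\cP}(v)$ over a family of sets that does not depend on $v$. Each $q_{\cP}$ is monotone and satisfies $q_{\cP}(v+t\one)=q_{\cP}(v)+t$. The maximum inherits both properties, so $T^\star$ is a monotone $\gamma$-contraction.

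The Bellman operator of the sets that are optimal for $v^\star$ agrees with $T^\star$ at $v^\star$, so its unique fixed point is $v^\star$. The operator $T$ of any other feasible collection satisfies $Tv^\star\le T^\star v^\star=v^\star$. Iterating $T$ shows that its fixed point is at most $v^\star$.
\end{proof}

\section{Proofs for Section~\ref{sec:size}}

\subsection{Deterministic Bounds}

Let $z\in[0,H]^S$ and $\lambda\in\Lambda$. We can write $F_{z,\lambda}(x)=\max_I\sum_{i\in I}(\lambda-z_i)x_i$, where $I$ ranges over subsets of states. The coefficients of each linear function here, including the zeros, lie in an interval of length $H$. Consequently,
\begin{equation}\label{eq:lip}
|F_{z,\lambda}(x)-F_{z,\lambda}(x')|\le\tfrac H2\|x-x'\|_1\qquad\text{whenever }\one\tr x=\one\tr x'.
\end{equation}

\begin{lemma}\label{lem:box}
For $l,u\in\R^S_+$,
\[
\max\{-z\tr x:-l\le x\le u,\ \one\tr x=0\}
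=\min_j\sum_i\bigl[u_i(z_j-z_i)_+ +l_i(z_i-z_j)_+\bigr].
\]
If $l\le\bar p$, every feasible $x$ satisfies $\bar p+x\in\Delta^S$.
\end{lemma}

\begin{proof}
Dualizing the equality constraint gives $\min_\lambda\sum_i[u_i(\lambda-z_i)_+ +l_i(z_i-\lambda)_+]$. This function of $\lambda$ is nonnegative and piecewise linear with breakpoints among the $z_j$, so one of them is a minimizer. The last claim is immediate.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $v$ and $\cQ$ be computed by Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] $\hat\rho(\cQ)\ge p_0\tr v-\gamma H\varepsilon$.
\item[(ii)] Suppose that a kernel $P$ satisfies $F_{v,v_j}(p\sa-\bar p\sa)\ge M\sa(v)-\varepsilon'$ for all $s,a,j$. Then every coordinatewise set $\cP$ containing $P$ has $\hat\rho(\cP)\le p_0\tr v+\gamma H\varepsilon'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:easy} and \eqref{eq:interval}, the robust Bellman operator of $\cQ$ satisfies $T_{\cQ}v\ge v-\gamma\varepsilon\one$. Iterating this inequality bounds its fixed point below by $v-(\gamma+\gamma^2+\cdots)\varepsilon\one$.

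(ii) For each pair, let $x=p\sa-\bar p\sa$ and apply Lemma~\ref{lem:box} with $u=x_+$ and $l=(-x)_+\le\bar p\sa$. We obtain $p'\sa\in\Delta^S$, lying coordinatewise between $\bar p\sa$ and $p\sa$, such that
\[
(\bar p\sa-p'\sa)\tr v=\min_jF_{v,v_j}(x)\ge M\sa(v)-\varepsilon' .
\]
Solidity implies that the whole kernel $P'$ belongs to $\cP$. Its ordinary Bellman optimality operator satisfies $T_{P'}v\le v+\gamma\varepsilon'\one$. Iterating shows that $\rho(\pi,P')\le p_0\tr v+\gamma H\varepsilon'$ for every policy $\pi$.
\end{proof}

\subsection{The Bayesian Guarantee}

We use a concentration bound obtained from the posterior martingale argument that Elder \cite{elder} applied to Beta distributions.

\begin{lemma}\label{lem:dirichlet}
Let $X$ be Dirichlet with parameter sum $n$, and suppose that $|f(p)-f(p')|\le\frac R2\|p-p'\|_1$ on $\Delta^S$. For $t>0$, each of the events $f(X)-\E f(X)\ge t$ and $f(X)-\E f(X)\le-t$ has probability at most $\exp(-2nt^2/R^2)$.
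\end{lemma}

\begin{proof}
Given $X$, draw $\xi_1,\xi_2,\dots$ independently from $X$. The bounded martingale $Z_k=\E[f(X)\mid\xi_1,\dots,\xi_k]$ converges almost surely to $f(X)$, because the empirical frequencies determine $X$.

After $k-1$ draws, the conditional law of $X$ is $\mathrm{Dir}(\beta)$ with $\one\tr\beta=n+k-1$. If $\xi_k=i$, it becomes $\mathrm{Dir}(\beta+e_i)$. By the Gamma representation, this is the law of $(1-B)Y+Be_i$ for independent $Y\sim\mathrm{Dir}(\beta)$ and $B\sim\mathrm{Beta}(1,n+k-1)$. Using the same $(Y,B)$ for every $i$ shows that the possible values of $Z_k$ differ by at most $R\,\E B=R/(n+k)$.

Since $\sum_{k\ge1}(n+k)^{-2}\le1/n$, Hoeffding's lemma gives $\E e^{\theta(Z_k-Z_0)}\le e^{\theta^2R^2/(8n)}$ for all real $\theta$. Let $k\to\infty$ and apply the Chernoff bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Write $x\sa=p^\star\sa-\bar p\sa$. The vector $v$ is nonrandom under the posterior, and
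\[
\E F_{v,v_j}(x\sa)=\sum_i m_{s,a,i}|v_i-v_j|\ge M\sa(v),
\]
with equality when $v_j=\lambda\sa$. By \eqref{eq:lip} and Lemma~\ref{lem:dirichlet}, a deviation of more than $\varepsilon$ in a given direction has probability at most $\delta/(S^2A)$.

(a) A union bound over the upward deviations gives $\Prob[P^\star\in\cQ]\ge1-\delta$. The bound on the return is Lemma~\ref{lem:sandwich}(i).

(b) A union bound over the $S^2A$ downward deviations shows that $P^\star$ satisfies the hypothesis of Lemma~\ref{lem:sandwich}(ii), with $\varepsilon'=\varepsilon$, with probability at least $1-\delta$. Because $\delta<1/2$, this event intersects $\{P^\star\in\cP\}$. The lemma gives the first inequality, and (a) gives the second.

(c) The function $f_j(p)=\sum_i|v_i'-v_j'|\min\{|p_i-\bar p_{s,a,i}|,\bar p_{s,a,i}\}$ satisfies the hypothesis of Lemma~\ref{lem:dirichlet} with $R=2H$. Its mean is $\sum_i m'_{s,a,i}|v_i'-v_j'|$. Let $M'\sa$ be defined as $M\sa$ with half-widths $m'$. As in (b), some $P\in\cP$ has $f_j(p\sa)\ge M'\sa(v')-2\varepsilon$ for all $s,a,j$.

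Apply Lemma~\ref{lem:box} to each pair with $l_i=u_i=\min\{|p_{s,a,i}-\bar p_{s,a,i}|,\bar p_{s,a,i}\}$. This gives a kernel $P'$ with $(\bar p\sa-p'\sa)\tr v'\ge M'\sa(v')-2\varepsilon$. Symmetry and solidity imply $P'\in\cP$. Since $T_{P'}v'\le v'+2\gamma\varepsilon\one$, the bound on $\hat\rho(\cP)$ follows by iteration.

Finally, $\min\{t,b\}\ge t-t^2/(4b)$ for $t\ge0$ and $b>0$. The Dirichlet variance is at most $\bar p_{s,a,i}/n$, so $m'_{s,a,i}\ge2m_{s,a,i}-1/(4n)$. If $\bar p_{s,a,i}=0$, both half-widths are zero.
\end{proof}

\subsection{The Frequentist Guarantee}

\begin{lemma}\label{lem:binomial}
Let $N\sim\mathrm{Bin}(n,p)$, $\mu=np$, and $c=1/\sqrt{2\pi}$. Then
\[
0\;\le\;\E g(N)-\E(N-\mu)_+\;\le\;c\,p\sqrt\mu+\tfrac32-c .
\]
\end{lemma}

\begin{proof}
The cases $p\in\{0,1\}$ are immediate, so assume $0<p<1$.

\emph{Lower bound.} The function $h(t)=c/\sqrt t+(1-c)/t$ is convex and decreasing, and $g(k)=kh(k)$ for $k\ge1$. With $N'\sim\mathrm{Bin}(n-1,p)$, Jensen's inequality gives
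\[
\E g(N)=\mu\,\E h(N'+1)\ge\mu\,h(\mu+1).
\]
If $\mu<1$, then
\[
\E(N-\mu)_+=\E(\mu-N)_+=\mu(1-p)^n\le\frac{\mu}{1+\mu}\le\mu\,h(\mu+1).
\]
If $\mu\ge1$, let $j=\lfloor\mu\rfloor+1\le n$ and $\theta=j/(n+1)$. De Moivre's identity $\E(N-\mu)_+=j(1-p)\Prob[N=j]$ \cite{diaconis} can be written as
\[
\E(N-\mu)_+=j(1-\theta)\binom{n+1}{j}p^j(1-p)^{n+1-j}.
\]
The binomial probability on the right is largest at $p=\theta$, where Stirling's formula bounds it by $(2\pi j(1-\theta))^{-1/2}$. Hence $\E(N-\mu)_+\le c\sqrt j\le c\sqrt{\mu+1}$. Moreover,
\[
\mu\,h(\mu+1)-c\sqrt{\mu+1}
=\frac1{\sqrt{\mu+1}}\left(\frac{(1-c)\mu}{\sqrt{\mu+1}}-c\right)\ge0,
\]
because $\mu/\sqrt{\mu+1}\ge1/\sqrt2$ and $(1-c)/\sqrt2>0.42>c$.

\emph{Upper bound.} Goldstein \cite{goldstein} proved that the standardized sum of $n$ independent copies of a centered variable $\xi$ with variance $\sigma^2$ is within Wasserstein-1 distance $\E|\xi|^3/(\sigma^3\sqrt n)$ of the standard normal law. For centered Bernoulli variables, $\E|\xi|^3\le\sigma^2$. Thus $N-\mu$ is within distance $1$ of a centered normal variable with variance $\mu(1-p)$, and
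\[
\E(N-\mu)_+=\tfrac12\E|N-\mu|\ge c\sqrt{\mu(1-p)}-\tfrac12\ge c(1-p)\sqrt\mu-\tfrac12 .
\]
Jensen's inequality gives $\E g(N)\le c\sqrt\mu+1-c$. Subtracting completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
For $y\in[0,H]^S$, define
\[
D\sa(y,j)=F_{y,y_j}(p^\star\sa-\bar p\sa)-\sum_i m_{s,a,i}|y_i-y_j| .
\]

\emph{Step 1: a fixed value function.} The positive and negative parts of a centered count have equal means. Lemma~\ref{lem:binomial} and $\sum_i(p^\star_{s,a,i})^{3/2}\le1$ therefore give
\[
-Hb\le\E D\sa(y,j)\le0,\qquad b=\frac{0.4}{\sqrt n}+\frac{1.11\,S}{n}.
\]
Replacing one sample changes the first term of $D\sa$ by at most $H/n\sa$, by \eqref{eq:lip}. It raises one half-width and lowers another, each by at most $1/n\sa$, so the second term also changes by at most $H/n\sa$. McDiarmid's inequality yields
\begin{equation}\label{eq:mcd}
\Prob\Bigl[|D\sa(y,j)-\E D\sa(y,j)|>H\sqrt{2L/n}\Bigr]\le2e^{-L}.
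\end{equation}

\emph{Step 2: the data-dependent value function.} We use the leave-one-state-out device of \cite{agarwal}, which was applied to pessimistic operators in \cite{li}. For $u\in[0,H]$, let $v^{s,u}$ solve \eqref{eq:interval} with the equation at state $s$ replaced by $v^{s,u}(s)=u$. The modified operator is a $\gamma$-contraction of $[0,H]^S$ into itself, so this solution exists and is unique. It is independent of all samples drawn at state $s$.

Uniqueness gives $v=v^{s,v(s)}$. Also,
\[
\|v^{s,u}-v^{s,u'}\|_\infty\le\max\bigl\{|u-u'|,\ \gamma\|v^{s,u}-v^{s,u'}\|_\infty\bigr\},
\]
so $\|v^{s,u}-v^{s,u'}\|_\infty\le|u-u'|$.

Condition on the samples at states other than $s$ and apply Step~1 to $y=v^{s,u}$. Take a union bound over all $s,a,j$ and all $u\in\{0,H/n,2H/n,\dots,H\}$. There are $(n+1)S^2A$ events. By \eqref{eq:mcd}, with probability at least $1-\delta$,
\[
-Hb-H\sqrt{2L/n}\le D\sa(v^{s,u},j)\le H\sqrt{2L/n}
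\]
holds for all of them.

For each $s$, choose the grid point $u$ nearest to $v(s)$. Then $\|v-v^{s,u}\|_\infty\le H/(2n)$, so each difference $y_i-y_j$ changes by at most $H/n$ when $v^{s,u}$ is replaced by $v$. Since $\|p^\star\sa-\bar p\sa\|_1\le2$ and $\sum_i m_{s,a,i}\le1$, the value of $D\sa$ changes by at most $3H/n$. On the same event, therefore,
\begin{equation}\label{eq:both}
-\varepsilon-Hb\le D\sa(v,j)\le\varepsilon\qquad\text{for all }s,a,j .
\end{equation}

\emph{Step 3: coverage and optimality.} The upper bound in \eqref{eq:both}, taken at $v_j=\lambda\sa$, says that $P^\star\in\cQ$. The lower bound says that $P^\star$ satisfies the hypothesis of Lemma~\ref{lem:sandwich}(ii) with $\varepsilon'=\varepsilon+Hb$. By the two parts of that lemma, every coordinatewise set $\cP$ containing $P^\star$ satisfies
\[
\hat\rho(\cP)-\hat\rho(\cQ)\le\gamma H(2\varepsilon+Hb)
=\gamma H^2\left(\frac{2\sqrt{2L}+0.4}{\sqrt n}+\frac{1.11\,S+6}{n}\right).
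\]
Since $L\ge1$, this is at most the claimed bound.
\end{proof}

\end{document}
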